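# Sharp Limits on the Benefit of Sequentiality in Statistical Sequence Matching with an Unknown Number of Matches

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much sequential tests can gain over fixed-length tests in statistical sequence matching when the number of matches is unknown and the expected stopping time is at most $N$ under every tuple of generating distributions. Zhou, Wang, Wei and Wang (2025) formulated this constraint, gave a test that meets it under separation conditions, and left the converse open. We fix the database sizes and sampling rates and let the finite alphabet vary.

We first show that, for large $N$ and $n/N$, every such test is simulated by a test of fixed length $n$. The simulation multiplies error probabilities by at most a constant and adds at most $\exp(-(1-\varepsilon)\pi n^2/(4N^2))$. The additive term can be removed at a length of order $N^2$. An example shows that both $\pi/4$ and the order $N^2$ are optimal. Hence, in the worst case over alphabets and classes of tuples, converting sequential error $o(\delta)$ into fixed-length error $\delta$ takes length $(2/\sqrt\pi+o(1))N\sqrt{\log(1/\delta)}$ when $1\ll\log(1/\delta)\ll N^2$.

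We then show that on alphabets of size $o(N)$, sequentiality under this constraint improves no error exponent. This gives the exact exponent region for fixed alphabets and distributions with full support. The range $o(N)$ cannot be enlarged. For $\theta N$ symbols, unit sampling rates and unmatched distributions with disjoint supports, we compute both optimal worst-case exponents, and the sequential one is strictly larger for every $\theta>0$.

## I. Introduction

In statistical sequence matching, two databases of i.i.d. sequences are observed, and one must find the pairs of sequences that share a generating distribution. Unnikrishnan [3] introduced the problem as a model of de-anonymization that extends Gutman's classification problem [2]. Zhou *et al.* [4] analyzed fixed-length tests for both known and unknown numbers of matches.

For classification, the advantage of sequential sampling was established by Haghifam, Tan and Khisti [5], by Hsu, Li and Wang [6], and by Li and Wang [7]. The last two works make the comparison with fixed-length tests fair by bounding the expected stopping time under all generating distributions. Zhou, Wang, Wei and Wang [1] brought this universality constraint to sequence matching and found the optimal exponent for a known number of matches. For an unknown number, they obtained better exponent bounds than those known for fixed-length tests, and asked for a converse. Their stopping time bound in this case needs separation conditions. The later low-complexity test of Zhou [8] also does not meet the universality constraint.

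Bounding the largest expected sample size is the Kiefer–Weiss problem [9]. In one-parameter exponential families, the saving over fixed-length tests is of lower order [10], [11]. Fauß, Poor and Zoubir [12] study a nonparametric version of the constraint. The converse of Li and Wang [7, Proposition 1] covers two composite hypotheses on a fixed alphabet. For closeness testing in total variation, Fawzi *et al.* [13] show that sequentiality improves the worst-case sample size by at most a constant factor. To our knowledge, neither the largest possible gain under the universality constraint nor the alphabet size at which a gain in exponent first appears was known. We determine both.

### A. Main Contributions

Firstly, we convert any universal sequential test into a fixed-length test, with bounds that do not depend on the alphabet (Theorem 1). Rerunning the sequential test on fresh data until it stops in time would need length of order $N\log(1/\delta)$ for an added error $\delta$. Our test needs order $N\min\{\sqrt{\log(1/\delta)},N\}$.

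Secondly, we construct matching problems on which this length is necessary (Theorem 2). The leading constants agree when $1\ll\log(1/\delta)\ll N^2$. The largest gap between sequential and fixed-length sample sizes is therefore quadratic.

Thirdly, we show that length $N$ already preserves all error exponents when the alphabet has $o(N)$ symbols (Theorem 3). Under the universality constraint, this supplies the converse requested in [1].

Finally, we show that a gain in exponent appears on alphabets of size $\theta N$ for every $\theta>0$ (Theorem 4). This holds at unit rates, when unmatched distributions have disjoint or almost disjoint supports.

Several tools are borrowed. Lemma 2 uses conditioning to reduce correlation, as in Raghavendra and Tan [14] and in the finite de Finetti theorem of Gavalakis and Kontoyiannis [15]. The quadratic bound compares sampling with and without replacement, as in Diaconis and Freedman [16]. Theorem 3 uses a conditioning inequality of Csiszár [17]. Sampling until a given number of repeats goes back to capture–recapture designs [18], and randomly perturbed uniform distributions are standard in lower bounds for distribution testing [19].

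### B. Organization for the Rest of the Paper

Section II states the problem. Section III treats arbitrary alphabets, and Section IV treats alphabets of at most linear size. Sections V and VI contain the proofs, and Section VII lists open questions.

## II. Problem Formulation and Existing Results

### Notation

Logarithms are natural and $[m]=\{1,\dots,m\}$. The set of distributions on a finite alphabet $\mathcal X$, with $|\mathcal X|\ge2$, is $\mathcal P(\mathcal X)$. We write $D$ for KL divergence, $I$ for mutual information and $h$ for binary entropy. The type of a sequence is its empirical distribution.

### A. System Model

Fix database sizes $M_1\ge M_2\ge1$ and rates $\alpha,\beta>0$. At time $n$, the first $\lceil\alpha n\rceil$ symbols of $X_1,\dots,X_{M_1}$ and the first $\lceil\beta n\rceil$ symbols of $Y_1,\dots,Y_{M_2}$ are available. The sequences are independent, $X_i$ is i.i.d. $P_i$, and $Y_j$ is i.i.d. $Q_j$.

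We also index all $M=M_1+M_2$ sequences by $a\in[M]$, and write $w_a\in\{\alpha,\beta\}$ for the rate of sequence $a$. Put $w=\min\{\alpha,\beta\}$ and $\bar w=\sum_aw_a$. A tuple of distributions $\nu=(\nu_a)\in\Theta:=\mathcal P(\mathcal X)^M$ gives the data the law $\mathbb P_\nu$.

A tuple is *admissible* if the distributions within each database are distinct. Its correct decision is the partial matching $\{(i,j):P_i=Q_j\}$. Let $\mathcal D$ be the set of all partial matchings. The empty matching is the null hypothesis $\mathrm H_{\rm r}$.

A test $\Phi$ consists of a stopping time $\tau\ge1$ and a decision in $\mathcal D$, which we also denote by $\Phi$. It may use an independent random seed. It has fixed length $n$ if $\tau=n$.

### B. Performance Metric

As in [1], a test is *universal with budget* $N\in\mathbb N$ if $\mathbb E_\nu[\tau]\le N$ for every admissible $\nu$. The mismatch, false reject and false alarm probabilities all have the form $\mathbb P_\nu\{\Phi\in\mathcal S\}$ with $\mathcal S\subseteq\mathcal D$.

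For a class $\mathcal C$ of admissible tuples, the worst-case error of a test is the supremum over $\mathcal C$ of the probability of a wrong decision. Let $\delta_{\rm s}(N,\mathcal C)$ be its infimum over universal tests with budget $N$. Let $\delta_{\rm f}(n,\mathcal C)$ be its infimum over tests of fixed length $n$. The budget applies outside $\mathcal C$ as well.

The following observation is where we use that the number of matches is unknown.

**Lemma 1.** *A universal test with budget $N$ satisfies $\mathbb E_\mu[\tau]\le N$ for every $\mu\in\Theta$.*

*Proof.* Tuples with $M$ distinct entries are admissible and dense in $\Theta$. The function $\mathbb E_\mu[\tau]=\sum_{n\ge0}\mathbb P_\mu\{\tau>n\}$ is a sum of nonnegative continuous functions of $\mu$, so it is lower semicontinuous. ∎

### C. Existing Results

We recall [1, Theorem 3] for $M_2=1$ and $\alpha=\beta=1$. Let
$$\mathrm{GJS}(P,Q)=D\big(P\,\|\,\tfrac{P+Q}2\big)+D\big(Q\,\|\,\tfrac{P+Q}2\big).$$
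Given thresholds $\lambda_1,\lambda_3>0$, the test of [1] has false reject exponent at least $\lambda_1$ and mismatch exponent at least $\lambda_3$. Its expected stopping time is at most $N$, for large $N$, under separation conditions. Every unmatched pair must have GJS divergence above $\lambda_3$ when a match exists, and above $\lambda_1$ otherwise.

## III. Main Results for the Case of Arbitrary Alphabets

### A. Fixed-Length Test and Asymptotic Intuition

Fix a sequential test $\Phi$, a horizon $t_0$ and a threshold $\eta>0$. Let $z$ be an array whose rows are initial segments of the $M$ sequences, long enough to run $\Phi$ until time $t_0$.

Permute each row independently and uniformly, and run $\Phi$ on the result. Let $F_d(z)$ be the probability, over the permutations and the seed, that $\Phi$ stops by time $t_0$ with decision $d$. Put $F=\sum_dF_d$. Our fixed-length test $\Psi$ outputs $d$ with probability $F_d(z)/F(z)$ if $F(z)\ge\eta$, and outputs $\mathrm H_{\rm r}$ otherwise. Since permuting within rows preserves $\mathbb P_\nu$,
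$$\mathbb P_\nu\{\Psi\in\mathcal S\}\le\eta^{-1}\mathbb P_\nu\{\Phi\in\mathcal S\}+\mathbb P_\nu\{F<\eta\}.\tag{1}$$

Informally, a large deviation is usually produced by changing the distribution of individual samples, at a cost linear in $n$. By Lemma 1, no such change makes $\Phi$ slow. The event $\{F<\eta\}$ therefore requires dependence between samples, and its cost grows with the number of pairs.

### B. Results and Discussions

**Theorem 1.** *Let $\Phi$ be a universal test with budget $N$ on any finite alphabet.*

*(i) For each $\varepsilon\in(0,1)$ there is $C=C(\varepsilon,\alpha,\beta)$ with the following property. If $N\ge C$ and $n\ge CN$, some test $\Psi$ of fixed length $n$ satisfies, for all $\nu\in\Theta$ and $\mathcal S\subseteq\mathcal D$,*
$$\mathbb P_\nu\{\Psi\in\mathcal S\}\le C\,\mathbb P_\nu\{\Phi\in\mathcal S\}+\exp\Big(-(1-\varepsilon)\frac{\pi n^2}{4N^2}\Big).$$

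*(ii) If $n\ge4(2\bar w+M)N^2$, some test $\Psi$ of fixed length $n$ satisfies $\mathbb P_\nu\{\Psi\in\mathcal S\}\le4\,\mathbb P_\nu\{\Phi\in\mathcal S\}$ for all $\nu$ and $\mathcal S$.*

The next theorem shows that the constant $\pi/4$ in (i) and the order $N^2$ in (ii) are optimal.

**Theorem 2.** *There are integers $\kappa_N=(2/\pi+o(1))(\alpha+\beta)^2N^2$ such that the following holds for all large $N$ and every $\delta'\in(0,1)$. On an alphabet of size $O(N^2/\delta')$ there is a class $\mathcal C$, whose unmatched distributions have disjoint supports, with $\delta_{\rm s}(N,\mathcal C)\le\delta'$ and*
$$\delta_{\rm f}(n,\mathcal C)\ge\frac12\prod_{i=0}^{\lceil\alpha n\rceil+\lceil\beta n\rceil-1}\Big(1-\frac i{\kappa_N}\Big)_+\quad\text{for all }n.\tag{2}$$
*For $N\le n=o(N^2)$, the right side equals $\frac12\exp(-(\pi/4+o(1))n^2/N^2)$.*

Let $n^*(N,\delta',\delta)$ be the least $n$ such that $\delta_{\rm s}(N,\mathcal C)\le\delta'$ implies $\delta_{\rm f}(n,\mathcal C)\le\delta$, for every finite alphabet and every class $\mathcal C$.

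**Corollary 1.** *Let $N\to\infty$, $\delta\to0$ and $0<\delta'=o(\delta)$. If $\log(1/\delta)=o(N^2)$, then*
$$n^*(N,\delta',\delta)=\Big(\frac2{\sqrt\pi}+o(1)\Big)N\sqrt{\log(1/\delta)}.$$
*If $\log(1/\delta)\ge cN^2$ for a constant $c>0$, then $n^*(N,\delta',\delta)$ is of exact order $N^2$.*

*Proof.* The upper bounds follow from Theorem 1, since $C\delta'=o(\delta)$ for fixed $\varepsilon$. The first lower bound follows from the last sentence of Theorem 2. For the second, a product of $\ell\le\kappa_N/2$ factors in (2) is at least $e^{-\ell^2/\kappa_N}$. This exceeds $2\delta$ when $n\le c'N^2$ with $c'$ small enough. ∎

For exponentially small errors $\delta=e^{-\lambda N}$, the worst-case length is thus asymptotic to $2\sqrt{\lambda/\pi}\,N^{3/2}$.

Both parts of Theorem 1 fail when the number of matches is known. Take $M_1=2$, $M_2=1$, unit rates, $\mathcal X=\{1,2,3\}$ and exactly one match. Wait until $Y_1$ shares a symbol with some $X_i$, and output that pair. The matched distribution has an atom of mass at least $1/3$, so the expected stopping time is at most $6$. The test never errs when $P_1$ and $P_2$ have disjoint supports.

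Now write $U_S$ for the uniform distribution on $S$, and consider the tuples $(U_{\{1,3\}},U_{\{2\}};U_{\{1,3\}})$ and $(U_{\{1\}},U_{\{2,3\}};U_{\{2,3\}})$. Under each, the three sequences are constantly $1$, $2$ and $3$ up to time $n$ with probability $4^{-n}$. Every test of length $n$ therefore errs with probability at least $4^{-n}/2$ under one of them.

## IV. Main Results for the Case of Small and Linear Alphabets

### A. Results and Discussions

**Theorem 3.** *Let $\varepsilon\in(0,1/4)$ satisfy $\varepsilon^2wN\ge|\mathcal X|\log(2|\mathcal D|/\varepsilon)$, and put $\bar N=\sum_a\lceil w_aN\rceil$. For every universal test $\Phi$ with budget $N$, there is a deterministic test $\Psi$ of fixed length $N$, depending only on the types, such that*
$$\mathbb P_\nu\{\Psi=d\}\le e^{(3\varepsilon+h(2\varepsilon))\bar N}\,\mathbb P_\nu\{\Phi=d\}^{1-4\varepsilon}\quad\text{for all }\nu\in\Theta,\ d\in\mathcal D.$$

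If $|\mathcal X|=o(N)$, we may let $\varepsilon\to0$. A single fixed-length test then retains the mismatch, false reject and false alarm exponents of $\Phi$. The tuples may depend on $N$ and may have arbitrarily small probabilities.

For a fixed alphabet, let $\Theta^\circ$ be the set of tuples with full support, and put $E(\mu,\nu)=\sum_aw_aD(\mu_a\|\nu_a)$.

**Corollary 2.** *Fix $\mathcal X$ and a function $e:\Theta^\circ\times\mathcal D\to[0,\infty)$. The following are equivalent.*

*(a) There are universal tests $\Phi_N$ with budget $N$ such that $\liminf_N-\frac1N\log\mathbb P_\nu\{\Phi_N=d\}\ge e(\nu,d)$ for all $(\nu,d)$.*

*(b) The same holds for tests of fixed length $N$.*

*(c) For each $\mu\in\Theta$ there is $d\in\mathcal D$ with $E(\mu,\nu)\ge e(\nu,d)$ for all $\nu\in\Theta^\circ$.*

*Proof.* Given (c), output the decision attached to the observed types. Types $\mu$ have probability at most $e^{-NE(\mu,\nu)}$, and there are polynomially many types, so (b) holds. Clearly (b) implies (a).

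Given (a), Theorem 3 with $\varepsilon=N^{-1/3}$ gives deterministic type-based tests satisfying the same exponent bounds. Choose types converging to $\mu$. Some decision $d$ is assigned to infinitely many of them. Their probability under $\nu\in\Theta^\circ$ is $e^{-NE(\mu,\nu)+o(N)}$, which gives (c). ∎

For two decisions, the converse in Corollary 2 is essentially [7, Proposition 1]. The new content of Theorem 3 is its uniformity in $\nu$ and its range of alphabets.

Corollary 2 shows that the separation conditions in [1, Theorem 3] cannot be removed. Take $M_1=2$, $M_2=1$ and unit rates. Let $P=\mathrm{Bern}(0.4)$ and $Q=\mathrm{Bern}(0.6)$, so that $\mathrm{GJS}(P,Q)>0.04$. With $\lambda_1=\lambda_3=0.04$, the test of [1] has mismatch and false reject exponents at least $0.04$ at both $\nu=(P,Q;P)$ and $\nu'=(P,Q;Q)$.

For $\mu=(P,Q;\mathrm{Bern}(0.5))$, however,
$$E(\mu,\nu)=E(\mu,\nu')=\tfrac12\log\tfrac{25}{24}<0.0205.$$
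Every decision is wrong at $\nu$ or at $\nu'$. For universal tests, one of these four exponents must therefore be below $0.0205$.

### B. Benefit of Sequentiality

Let $\mathcal C_\rho$ be the class of all admissible tuples in which every unmatched pair $(i,j)$ satisfies $\sum_x\min\{P_i(x),Q_j(x)\}\le\rho$. When $M_1=M_2=1$, this class contains every matched pair. For $\theta>0$, define
$$E_{\rm s}(\theta)=\big(2-\theta(1-e^{-2/\theta})\big)\log2,$$
$$E_{\rm f}(\theta)=\max_{t>0}G_\theta(t),\qquad G_\theta(t)=2+2\log(\theta t)-\theta\log(2e^t-1).$$

**Theorem 4.** *Let $\alpha=\beta=1$ and $|\mathcal X|/N\to\theta\in(0,\infty)$. Then*
$$\lim_{N\to\infty}-\frac1N\log\delta_{\rm s}(N,\mathcal C_0)=E_{\rm s}(\theta)>E_{\rm f}(\theta)=\lim_{N\to\infty}-\frac1N\log\delta_{\rm f}(N,\mathcal C_0).$$
*Moreover, $\lim_{\rho\downarrow0}\liminf_N-\frac1N\log\delta_{\rm s}(N,\mathcal C_\rho)=E_{\rm s}(\theta)$, and $E_{\rm s}(\theta)/E_{\rm f}(\theta)\to2\log2$ as $\theta\to\infty$.*

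Since $\mathcal C_\rho\supseteq\mathcal C_0$, the strict gain persists for all sufficiently small $\rho>0$. At $\theta=10$, the two exponents are approximately $0.130$ and $0.100$.

## V. Proofs for the Case of Arbitrary Alphabets (Theorems 1 and 2)

### A. A de Finetti Bound

Consider an array whose row $a$ has $rb_a$ entries. Divide it into blocks $B_1,\dots,B_r$, each containing $b_a$ consecutive entries of every row $a$. A superscript $(j)$ denotes the marginal law of the first $j$ blocks.

**Lemma 2.** *Let the law $\mathbb Q$ of the array be invariant under permutations within each row, with $D(\mathbb Q\|\mathbb P_\nu)\le L<\infty$. Let $1\le J<r$. There is a mixture $\bar{\mathbb P}$ of the laws $\mathbb P_\mu$, $\mu\in\Theta$, such that*
$$D\big(\mathbb Q^{(j)}\|\bar{\mathbb P}^{(j)}\big)\le\frac{j(j+1)L}{(r-J)^2}\quad\text{for all }j\in[J].$$

*Proof.* All expectations are under $\mathbb Q$. Let $Z_a$ be the last entry of row $a$, and write $B^t=(B_1,\dots,B_t)$. For $0\le t<r$, let $\mu_a^t$ be the conditional law of $Z_a$ given $B^t$. By symmetry, it is also the conditional law of every entry of row $a$ outside $B^t$. Put
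$$g_t=\sum_ab_a\,\mathbb E\,D(\mu_a^t\|\nu_a).$$
For $t<u<r$,
$$g_u-g_t=\sum_ab_a\,I(Z_a;B_{t+1},\dots,B_u\mid B^t).\tag{3}$$
In particular, $\Delta_u:=g_u-g_{u-1}\ge0$. The chain rule over blocks and subadditivity of entropy within each block give
$$L\ge\sum_{t=0}^{r-1}g_t\ge\sum_{u=1}^{r-1}(r-u)\Delta_u.\tag{4}$$

Suppose $t+j<r$, and list the entries of $B_{t+1},\dots,B_{t+j}$ block by block. Let $\Gamma_{t,j}$ be the expected divergence of their conditional law given $B^t$ from $\mathbb P_{\mu^t}^{(j)}$, which is the product of its marginals. Then $\Gamma_{t,j}$ is the sum, over the listed entries, of the mutual information between an entry and its predecessors, given $B^t$.

Consider an entry in row $a$ of block $t+s$. Exchanging it with $Z_a$ shows that its term is at most $I(Z_a;B_{t+1},\dots,B_{t+s}\mid B^t)$. By (3),
$$\Gamma_{t,j}\le\sum_{s=1}^j(g_{t+s}-g_t).\tag{5}$$

Let $m=r-J$. Independently of the array, draw $T\in\{0,\dots,m-1\}$ with $\Pr\{T=t\}=2(m-t)/(m(m+1))$. For $s\in[J]$ we have $m-t\le r-(t+s)$, so (4) gives $\mathbb E\Delta_{T+s}\le2L/m^2$. Hence (5) yields
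$$\mathbb E\,\Gamma_{T,j}\le\sum_{s=1}^j\frac{2sL}{m^2}=\frac{j(j+1)L}{m^2}.$$
Take $\bar{\mathbb P}=\mathbb E[\mathbb P_{\mu^T}]$. The blocks $B_{T+1},\dots,B_{T+j}$ have unconditional law $\mathbb Q^{(j)}$, so joint convexity of $D$ completes the proof. ∎

### B. Achievability (Theorem 1)

*1) Part (i).* Put $y_0=(1-\varepsilon/2)\pi/4$ and $c_\eta=\exp(-h(\eta)/(1-\eta))$. Since $\int_0^\infty e^{-y_0x^2}dx=(1-\varepsilon/2)^{-1/2}>1$, we can fix $\eta\in(0,\varepsilon/6)$ with
$$c_\eta\int_{4\eta}^{1/\eta}e^{-y_0x^2}dx>1.\tag{6}$$
Set
$$b=\lceil\eta N\rceil,\qquad b_a=\lceil w_ab\rceil,\qquad J=\lceil\eta^{-2}\rceil,\qquad r=\Big\lfloor\frac n{b+1/w}\Big\rfloor.$$
Then $rb_a\le w_an$, so $r$ blocks are available at time $n$. The first $j$ blocks suffice to run $\Phi$ until time $jb$. Choose $C\ge1/\eta$ so large that $N\ge C$ and $n\ge CN$ imply
$$b\le2\eta N,\qquad(r-J)b\ge(1-\eta)n.\tag{7}$$

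Use the test of Section III-A on these $r$ blocks, with horizon $Jb$ and threshold $\eta$. By (1), it suffices to bound $L:=-\log\mathbb P_\nu\{F<\eta\}$ from below. We may assume that $L$ is finite.

Let $\mathbb Q=\mathbb P_\nu(\,\cdot\mid F<\eta)$. This law is invariant under permutations within rows, and $D(\mathbb Q\|\mathbb P_\nu)=L$. Invariance also gives $\mathbb Q\{\tau\le Jb\}=\mathbb E_{\mathbb Q}F<\eta$.

Let $\bar{\mathbb P}$ be the mixture from Lemma 2, and put $p_j=\bar{\mathbb P}\{\tau>jb\}$. For $j\in[J]$, the event $\{\tau>jb\}$ has $\mathbb Q$-probability at least $1-\eta$. Data processing for this event gives
$$(1-\eta)\log\frac1{p_j}-h(\eta)\le\frac{(j+1)^2L}{(r-J)^2}.$$
Equivalently,
$$p_j\ge c_\eta\,e^{-y((j+1)b/N)^2},\qquad y:=\frac{LN^2}{(1-\eta)(r-J)^2b^2}.$$
By Lemma 1, $N\ge\mathbb E_{\bar{\mathbb P}}[\tau]\ge b\sum_{j=1}^Jp_j$. Comparing this sum with an integral,
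$$1\ge c_\eta\int_{2b/N}^{(J+2)b/N}e^{-yx^2}dx\ge c_\eta\int_{4\eta}^{1/\eta}e^{-yx^2}dx.$$
By (6), this forces $y>y_0$. Using (7),
$$L\ge(1-\eta)^3y_0\frac{n^2}{N^2}\ge(1-\varepsilon)\frac{\pi n^2}{4N^2}.$$

*2) Part (ii).* Use all samples available at time $n$, with horizon $2N$ and threshold $1/4$. Fix any array $z$, and let $\mu$ be its tuple of types. Sampling from $\mathbb P_\mu$ amounts to drawing positions of each row with replacement. By time $2N$, some position is drawn twice with probability at most
$$\sum_a\binom{\lceil2w_aN\rceil}2\frac1{w_an}\le\frac{(2\bar w+M)N^2}n\le\frac14.$$
Given that no position is repeated, the draws are initial segments of independent uniform permutations. Lemma 1 and Markov's inequality therefore give
$$\tfrac12\le\mathbb P_\mu\{\tau\le2N\}\le F(z)+\tfrac14.$$
Thus $F\ge1/4$ everywhere, and the last term of (1) is zero. ∎

### C. Converse (Theorem 2)

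*1) The class.* Let $v=\lceil1/\delta'\rceil$. The alphabet consists of $[\kappa]\times[2v]$ and $M-2$ extra symbols. We call the two coordinates the *cell* and the *value*, and assign the extra symbols to cell $1$.

In every tuple of $\mathcal C$, each sequence other than $X_1,Y_1$ constantly equals its own extra symbol. The pair $(P_1,Q_1)$ is of one of two kinds:

- $P_1=Q_1$ is uniform on the graph of a function $f:[\kappa]\to[2v]$.
- For sets $A_x\subset[2v]$ of size $v$, $P_1$ is uniform on $\{(x,u):u\in A_x\}$ and $Q_1$ is uniform on $\{(x,u):u\notin A_x\}$.

*2) The sequential test.* Stop when two of the pooled samples of $X_1$ and $Y_1$ lie in the same cell. Select such a pair by a rule that depends only on the cells. Output $\{(1,1)\}$ if the two symbols are equal, and $\mathrm H_{\rm r}$ otherwise. The error probability is $0$ for tuples of the first kind and at most $1/v\le\delta'$ for those of the second.

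*3) Expected stopping time.* Let $\sigma$ be the index of the first repeat in any i.i.d. sequence on $[\kappa]$. Maclaurin's inequality for elementary symmetric polynomials gives $\Pr\{\sigma>\ell\}\le\prod_{i<\ell}(1-i/\kappa)_+\le e^{-\ell(\ell-1)/(2\kappa)}$. Summing over $\ell\ge0$,
$$\mathbb E[\sigma]\le u_\kappa:=2+\sqrt{\pi\kappa/2}.\tag{8}$$

Now fix any $\mu\in\Theta$ and put $s=\alpha+\beta$. For the analysis, merge $X_1$ and $Y_1$ by independent coin tosses, reading the next symbol of $X_1$ with probability $\alpha/s$ and that of $Y_1$ otherwise. The merged cells are i.i.d., so (8) applies to their first repeat $\sigma$.

Suppose $A$ of the first $\sigma$ symbols come from $X_1$, and put $\xi=A-\alpha\sigma/s$. Wald's second identity gives $\mathbb E[\xi^2]\le\mathbb E[\sigma]$. The test has stopped once all these symbols are available, so
$$\tau\le\max\Big\{\frac A\alpha,\frac{\sigma-A}\beta\Big\}+1\le\frac\sigma s+\frac{|\xi|}w+1.$$
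Thus $\mathbb E_\mu[\tau]\le u_\kappa/s+\sqrt{u_\kappa}/w+1$. Let $\kappa=\kappa_N$ be the largest integer for which this bound is at most $N$. Then $\kappa_N=(2/\pi+o(1))s^2N^2$.

*4) Fixed-length tests.* Draw $f$ uniformly for the first kind of tuple, and draw the sets $A_x$ independently and uniformly for the second. Let $\ell=\lceil\alpha n\rceil+\lceil\beta n\rceil$. Under both mixtures, the $\ell$ pooled cells are i.i.d. uniform. Given distinct cells, the values are i.i.d. uniform on $[2v]$ under both.

The two mixtures therefore coincide on the event that all cells are distinct. Their average error probabilities sum to at least the probability of this event, which proves (2). For $N\le n=o(N^2)$, the logarithm of the product is $-(1+o(1))\ell^2/(2\kappa_N)=-(\pi/4+o(1))n^2/N^2$. ∎

### D. A Variant with One Family of Sources

The example above draws matched and unmatched pairs from different families. The same orders of magnitude hold with a single family. We use Shamir's secret sharing [20] so that repetition reveals identity, an idea from electronic cash [21].

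Let $\mathbb F$ be a large finite field. A source has an identity $z\in\mathbb F$ and slopes $c\in\mathbb F^\kappa$. It emits $(x,u,z+c_xu)$, with $(x,u)$ uniform on $[\kappa]\times(\mathbb F\setminus\{0\})$. Let $\mathcal C$ contain all admissible tuples of such sources in which different sources have different identities.

Wait until every sequence has repeated a cell $x$, solve for the identities, and match equal ones. By (8), the expected stopping time is at most $Mu_\kappa/w+1$ under every tuple, which allows $\kappa$ of order $N^2$. On $\mathcal C$, the test can fail only if the two samples used for some sequence have the same $u$. This has probability at most $M/(|\mathbb F|-1)$.

For the lower bound, fix the identities and draw the slopes uniformly, once with the single match $(1,1)$ and once with no match. If the cells in $X_1$ and $Y_1$ are all distinct, their third coordinates are i.i.d. uniform in both cases. So (2) holds with this $\kappa$.

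## VI. Proofs for the Case of Small and Linear Alphabets (Theorems 3 and 4)

### A. Simulation on Small Alphabets (Theorem 3)

Put $k=|\mathcal X|$, $L=\log(2|\mathcal D|/\varepsilon)>1$ and $\gamma=\varepsilon/\sqrt k$. Let $N_a=\lceil w_aN\rceil$, $n'=\lfloor(1+\varepsilon)N\rfloor$ and $n'_a=\lceil w_an'\rceil$. The assumption on $\varepsilon$ implies $wN\le n_a'\le(1+2\varepsilon)N_a$.

*1) The test.* Given the observed types $V=(V_a)$, remove rare symbols by setting
$$\mu_a(x)=\frac{(\sqrt{V_a(x)}-\gamma)_+^2}{\zeta_a},\qquad\zeta_a=\sum_x\big(\sqrt{V_a(x)}-\gamma\big)_+^2.$$
The Euclidean triangle inequality gives $1-\varepsilon\le\sqrt{\zeta_a}\le1$. By Lemma 1 and Markov's inequality, $\mathbb P_\mu\{\tau\le n'\}\ge\varepsilon/2$. Hence, for some decision $d(V)$, the event $\mathcal A=\{\tau\le n',\ \Phi=d(V)\}$ has $\mathbb P_\mu(\mathcal A)\ge e^{-L}$. Let $\Psi$ output $d(V)$.

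*2) Conditional mean types.* Let $\mathbb Q=\mathbb P_\mu(\,\cdot\mid\mathcal A)$, as a law of the seed and the samples up to time $n'$. Let $\bar\mu_a$ be the mean type of row $a$ under $\mathbb Q$. Superadditivity of divergence from a product law and convexity give, as in [17],
$$\sum_an'_aD(\bar\mu_a\|\mu_a)\le D(\mathbb Q\|\mathbb P_\mu)\le L.$$
Thus $\sum_x(\sqrt{\bar\mu_a(x)}-\sqrt{\mu_a(x)})^2\le D(\bar\mu_a\|\mu_a)\le L/(wN)\le\gamma^2$. If $\mu_a(x)>0$, it follows that
$$\sqrt{\bar\mu_a(x)}\le\frac{\sqrt{V_a(x)}-\gamma}{\sqrt{\zeta_a}}+\gamma\le\sqrt{V_a(x)/\zeta_a}.$$
If $\mu_a(x)=0$, then $\bar\mu_a(x)=0$. Therefore $V_a=(1-2\varepsilon)\bar\mu_a+2\varepsilon V'_a$ for some distribution $V'_a$. The entropy of this mixture exceeds the weighted average of the two entropies by at most $h(2\varepsilon)$. So, for every $\nu$,
$$(1-2\varepsilon)D(\bar\mu_a\|\nu_a)\le D(V_a\|\nu_a)+h(2\varepsilon).\tag{9}$$

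*3) Change of measure.* Let $V$ have positive probability under $\nu$. Since $\mathbb Q(\mathcal A)=1$,
$$-\log\mathbb P_\nu(\mathcal A)\le D(\mathbb Q\|\mathbb P_\nu)=D(\mathbb Q\|\mathbb P_\mu)+\sum_an'_a\big(D(\bar\mu_a\|\nu_a)-D(\bar\mu_a\|\mu_a)\big).$$
The right side is at most $L+(1+2\varepsilon)\sum_aN_aD(\bar\mu_a\|\nu_a)$. Multiply by $1-4\varepsilon$, and use (9) with $(1-4\varepsilon)(1+2\varepsilon)\le1-2\varepsilon$. This gives
$$\mathbb P_\nu\{\text{the types equal }V\}\le e^{-\sum_aN_aD(V_a\|\nu_a)}\le e^{L+h(2\varepsilon)\bar N}\,\mathbb P_\nu\{\Phi=d(V)\}^{1-4\varepsilon}.$$
Since $\log(1+x)\le\sqrt x$, the number of types of row $a$ is at most
$$\binom{N_a+k}k\le\Big(1+\frac k{N_a}\Big)^{N_a}\Big(1+\frac{N_a}k\Big)^k\le e^{2\sqrt{kN_a}}\le e^{2\varepsilon N_a}.$$
Sum over all $V$ with $d(V)=d$, and use $L\le\varepsilon\bar N$. ∎

### B. Exact Exponents on Linear Alphabets (Theorem 4)

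Put $k=|\mathcal X|$ and $\psi(t)=2t-\theta(1-e^{-2t/\theta})$. The function $\psi$ is strictly increasing on $[0,\infty)$, and $E_{\rm s}(\theta)=\psi(1)\log2$.

For a pair $(X_i,Y_j)$ at time $n$, let $K_n$ be the number of distinct symbols in the pooled sample, and let $R_n=2n-K_n$ be the number of repeats. Let $O_n$ be the sum, over all symbols, of the smaller of the symbol's counts in the two sequences.

*1) Sequential test and expected stopping time.* Fix small $\varepsilon,\gamma>0$, and let $m=\lfloor N\psi(1-2\varepsilon)\rfloor$. For each pair, let $\tau_{ij}$ be the first time that $R_n\ge m$. Declare the pair matched if $O_{\tau_{ij}}>\gamma N$. Stop at $\tau=\max_{i,j}\tau_{ij}$. Output the declared pairs if they form a partial matching, and $\mathrm H_{\rm r}$ otherwise.

Since $R_n\ge2n-k$, we have $\tau\le C_0N$ for large $N$, where $C_0=2+\theta$. We use the elementary inequality $0\le e^{-np}-(1-p)^n\le np^2e^{-np}\le p$ for $p\in[0,1]$. With Jensen's inequality it gives, for arbitrary $P_i,Q_j$,
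$$\mathbb E[K_n]\le\sum_x\big(1-e^{-n(P_i(x)+Q_j(x))}\big)+2\le k(1-e^{-2n/k})+2.$$
At $n=\lfloor(1-\varepsilon)N\rfloor$, we get $\mathbb E[R_n]\ge N\psi(1-\varepsilon)-o(N)$. Changing one sample changes $R_n$ by at most $1$. McDiarmid's inequality thus gives $\Pr\{\tau_{ij}>n\}\le e^{-cN}$, with $c>0$ independent of the tuple. For large $N$,
$$\mathbb E[\tau]\le(1-\varepsilon)N+M_1M_2C_0Ne^{-cN}\le N.$$

*2) Error probability.* For a matched pair, the data at time $n$ can be generated by drawing $2n$ i.i.d. symbols and assigning a uniformly random half of the positions to $X_i$. Condition on the $2n$ symbols, which determine $R_n$.

An assignment with $O_n\le\gamma N$ is described by a majority side for each distinct symbol and at most $\gamma N$ exceptional positions. For $n\le C_0N$, there are at most $2^{K_n}(2eC_0/\gamma)^{\gamma N}$ such assignments, out of $\binom{2n}n\ge4^n/(2n+1)$. Hence
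$$\Pr\{R_n\ge m,\ O_n\le\gamma N\}\le(2n+1)\,2^{-m}(2eC_0/\gamma)^{\gamma N}.$$

For an unmatched pair in $\mathcal C_\rho$, let $S=\{x:P_i(x)<Q_j(x)\}$. Count the samples of $X_i$ in $S$ and those of $Y_j$ outside $S$, up to time $C_0N$. This count bounds $O_{\tau_{ij}}$. It is a sum of independent indicators with mean at most $C_0N\rho$. By the Chernoff bound, it exceeds $\gamma N$ with probability at most $(eC_0\rho/\gamma)^{\gamma N}$.

A union bound over pairs and times gives a worst-case exponent of at least
$$\min\Big\{\psi(1-2\varepsilon)\log2-\gamma\log\frac{2eC_0}\gamma,\ \ \gamma\log\frac\gamma{eC_0\rho}\Big\}.$$
Set $\rho=0$ or let $\rho\downarrow0$, and then let $\gamma,\varepsilon\downarrow0$. In both cases the bound tends to $E_{\rm s}(\theta)$.

*3) Sequential converse.* Give each sequence other than $X_1,Y_1$ a constant symbol of its own. Let $\mathcal X'$ be a set of $k'=k-O(1)$ remaining symbols, with $k'$ even. Let $\mathbb P_1$ be the law with $P_1=Q_1=U_{\mathcal X'}$. For nonempty $S\subsetneq\mathcal X'$, let $\mathbb P_S$ be the law with $P_1=U_S$ and $Q_1=U_{\mathcal X'\setminus S}$. All these tuples lie in $\mathcal C_0$.

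Call an observation $z$ at time $n$ *disjoint* if $X_1$ and $Y_1$ share no symbol. A disjoint observation is compatible with exactly $2^{k'-K_n}$ sets $S$, and any other observation with none. Let $\mathbb P_0$ be the average of $\mathbb P_S$ over $|S|=k'/2$. Then
$$\mathbb P_0(z)\le\frac{2^{k'-K_n}}{\binom{k'}{k'/2}}\Big(\frac2{k'}\Big)^{2n}\le(k'+1)\,2^{R_n}\,\mathbb P_1(z).\tag{10}$$

Take a universal test with worst-case error $\delta$ on $\mathcal C_0$, and let $n=\lfloor(1+\varepsilon)N\rfloor$. Under each $\mathbb P_S$ with $|S|=k'/2$, the variable $R_n$ has mean $N\psi(1+\varepsilon)+o(N)$. By the inequalities of Markov and McDiarmid, the event
$$\mathcal A=\{\tau\le n,\ \Phi=\mathrm H_{\rm r},\ R_n\le N\psi(1+2\varepsilon)\}$$
has $\mathbb P_0(\mathcal A)\ge\varepsilon/2-\delta-o(1)$. By (10),
$$\delta\ge\mathbb P_1(\mathcal A)\ge\frac{\varepsilon/2-\delta-o(1)}{k'+1}\,2^{-N\psi(1+2\varepsilon)}.$$
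Letting $N\to\infty$ and then $\varepsilon\downarrow0$ bounds the exponent by $E_{\rm s}(\theta)$. The same bound holds on every $\mathcal C_\rho$.

*4) Fixed-length exponent.* Let $p_N(P)$ be the probability that two independent i.i.d. $P$ sequences of length $N$ share no symbol. Declaring a pair matched exactly when it shares a symbol gives $\delta_{\rm f}(N,\mathcal C_0)\le M_2\sup_Pp_N(P)$.

Conversely, $|S|(k'-|S|)\le k'^2/4$, so every disjoint $z$ satisfies
$$2^{-k'}\sum_S\mathbb P_S(z)\ge2^{R_N}\mathbb P_1(z)\ge\mathbb P_1(z).$$
Split the disjoint event according to whether the decision is $\mathrm H_{\rm r}$. Each part has $\mathbb P_1$-probability at most the worst-case error. Hence $\delta_{\rm f}(N,\mathcal C_0)\ge p_N(U_{\mathcal X'})/2$.

To evaluate these bounds, write
$$p_N(P)=(N!)^2\,[u^Nv^N]\prod_x\big(e^{P(x)u}+e^{P(x)v}-1\big),$$
where the brackets extract a coefficient. All coefficients are nonnegative, and $y\mapsto\log(2e^y-1)$ is concave on $[0,\infty)$. Evaluating at $u=v=kt$ gives
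$$p_N(P)\le(N!)^2(kt)^{-2N}(2e^t-1)^k=e^{-NG_\theta(t)+o(N)}.$$
This proves that $E_{\rm f}(\theta)$ is achievable.

The function $G_\theta$ tends to $-\infty$ at both ends of $(0,\infty)$. Let $t$ be a maximizer, so that $\theta t=2-e^{-t}$. Let $\xi_1,\xi_2,\dots$ be i.i.d. vectors with generating function $(e^{tu}+e^{tv}-1)/(2e^t-1)$. Their mean is $(1/\theta,1/\theta)$, and
$$p_N(U_{\mathcal X'})=(N!)^2(k't)^{-2N}(2e^t-1)^{k'}\Pr\Big\{\sum_{i\le k'}\xi_i=(N,N)\Big\}.$$
By the law of large numbers, the first $k'-\lceil\varepsilon k'\rceil$ vectors leave a deficit in $[0,2\varepsilon N]$ in each coordinate, with probability tending to one. The remaining vectors can fill both deficits exactly, half of them along each axis, with entries at most $4/\theta+2$. This has probability $e^{-O(\varepsilon N)}$ or more. Since $\varepsilon$ is arbitrary, $p_N(U_{\mathcal X'})=e^{-NE_{\rm f}(\theta)+o(N)}$.

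*5) Comparison of the exponents.* Define a distribution on the nonnegative integers by
$$q_t(0)=\frac1{2e^t-1},\qquad q_t(j)=\frac{2t^j}{j!\,(2e^t-1)}\quad(j\ge1).$$
Direct substitution gives
$$E_{\rm s}(\theta)-G_\theta(t)=\theta\,D\big(\mathrm{Poisson}(2/\theta)\,\|\,q_t\big).$$
The ratios $q_t(1)/q_t(0)=2t$ and $2q_t(2)/q_t(1)=t$ differ, so $q_t$ is not Poisson. Taking $t$ to be the maximizer gives $E_{\rm s}(\theta)>E_{\rm f}(\theta)$.

As $\theta\to\infty$, the maximizer satisfies $t\to0$ and $\theta t=1+t+O(t^2)$. Also $\log(2e^t-1)=2t-t^2+O(t^3)$. Thus $E_{\rm f}(\theta)=t+O(t^2)\sim1/\theta$, while $E_{\rm s}(\theta)\sim(2\log2)/\theta$. ∎

## VII. Conclusion

With an unknown number of matches and a universal bound on the expected stopping time, the value of sequential sampling depends on the alphabet. It improves no exponent with $o(N)$ symbols, and at unit rates it can improve the exponent with $\theta N$ symbols for every $\theta>0$. In the worst case over alphabets and classes, Corollary 1 gives the fixed length needed to replace it, which can reach order $N^2$ but no more.

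Three questions remain. Firstly, Theorem 2 uses an alphabet that grows like $1/\delta'$, and the largest gain on alphabets of size polynomial in $N$ is open. Secondly, Theorem 4 covers only small overlaps $\rho$, and we do not know whether the gain is strict for every $\rho<1$. Finally, for $M_1=M_2=1$ and $\alpha=\beta$, we do not know whether the gain stays bounded over classes that contain every matched pair.
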